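# Submodular Minimization with Small Values is P-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether submodular minimization can be parallelized when the algorithm receives a description of the function instead of an oracle. In the oracle model, Balkanski and Singer [BS20] proved the first superconstant lower bound on the number of rounds, and polynomial bounds followed [CCK21, CGJS22]. These bounds depend on a random partition that is kept secret, so they do not apply to an algorithm that can read the program computing the function.

For explicit functions with exponentially large values, the problem is P-complete because minimum $s$-$t$ cut is. For polynomially bounded values, the evidence points the other way: cuts, bipartite matching, and linear matroid intersection all have randomized algorithms of polylogarithmic depth.

We show that these algorithms have no general counterpart unless every polynomial time computation can be parallelized. Submodular minimization is P-complete for functions that can be evaluated in NC and whose marginal contributions lie in $\{-1,0,1\}$, even up to additive error $n^{1-\delta}$. Matroid intersection is P-complete as well, even if rank, separation, and projection are in NC for each of the two matroids. The proof replaces the secret partition by error-correcting encodings of the stages of a computation. Whenever the value of a set depends on one of these stages, that stage can be decoded from the set itself and checked in parallel.

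# 1 Introduction

We study the parallel complexity of minimizing a submodular function $f:2^N\to\mathbb{Z}$ over $n$ elements. The problem has a polynomial time algorithm [GLS81], and it contains minimum cut and matroid intersection [Edm70] as special cases. Its parallel complexity has mostly been measured by *adaptivity*, the number of batches of $\mathrm{poly}(n)$ evaluations that an algorithm needs. Balkanski and Singer [BS20] showed that $\Omega(\log n/\log\log n)$ batches are necessary. Chakrabarty, Chen, and Khanna [CCK21] raised this to $\tilde\Omega(n^{1/3})$, for functions with values in $[-n,n]$ and for matroid intersection. For exponentially large values the bound is $\Omega(n/\log n)$ [CGJS22].

In each of these proofs the function is built from a secret partition of $N$, and anyone who knows the partition can write down a minimizer. In applications, however, the algorithm usually has the program that computes $f$. This leaves the following question.

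> *If a submodular function with small integer values can be evaluated in polylogarithmic parallel time, can it be minimized in polylogarithmic parallel time?*

## 1.1 Explicit relatives: cuts, linear matroids, and submodular maximization

The size of the values matters. With capacities written in binary, computing the value of a minimum $s$-$t$ cut is P-complete [GSS82]. With polynomially bounded capacities it is in RNC [KUW86].

The other explicit classes with small values that we know of behave like the second case. The intersection of two matroids given by matrices is in RNC [NSV94] and in quasi-NC [GT17]. Gurjar and Rathi [GR20] give an RNC algorithm for linearly representable submodular functions. Minimizing a sum of submodular functions of bounded arity reduces to maximum flow [AKM+21]. The oracle bounds do not conflict with these algorithms. Indeed, the hard matroids of [CCK21] are linear, and they become easy once matrices for them are supplied.

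For submodular maximization, Dobzinski and Vondrák [DV12] converted oracle lower bounds into NP-hardness. They hide a codeword that encodes the solution of a unique-SAT instance, and they evaluate the function by list decoding. Since minimization is in P, NP-hardness is not available here. We need to hide something that can be found, but only one step at a time.

## 1.2 Main result: P-completeness of submodular minimization

We answer the question in the negative, assuming $\mathrm{P}\neq\mathrm{NC}$. Our hard functions are built from two matroids, each of which is easy on its own. We allow three kinds of *queries* to a matroid with rank function $r$.

- A **rank query** gives a set $S$ and asks for $r(S)$.
- A **minimization query** gives a rational vector $w$ and asks for the minimum of $r(S)-w(S)$ and its smallest minimizer.
- A **projection query** gives a rational vector $w$ and asks for its Euclidean projection onto the base polytope.

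One batch of rank queries finds a maximum weight basis, and one minimization query solves the separation problem for the matroid polytope.

**Theorem 1.** *For every constant $\delta\in(0,1)$, there is a family of pairs of matroids $M_{\rm even},M_{\rm odd}$ on a common ground set of size $n=\mathrm{poly}(|z|)$, indexed by strings $z$, with the following properties.*

1. *Given $z$, rank, minimization, and projection queries to either matroid can be answered in NC.*
2. *The submodular function $f(S)=r_{\rm even}(S)+r_{\rm odd}(S)-|S|$ has minimum either equal to $0$ or at most $-n^{1-\delta}$. Deciding which is P-complete under logspace reductions.*

The function $f$ can be evaluated in NC, and its marginal contributions lie in $\{-1,0,1\}$. An NC algorithm that minimizes such functions, given a polylogarithmic depth circuit for them, would imply $\mathrm{P}=\mathrm{NC}$. A randomized one would imply $\mathrm{P}\subseteq\mathrm{RNC}$. The same instances give three more results.

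**Corollary 1.** *For every constant $\delta\in(0,1/8)$, the following problems are P-hard, even when all the set functions involved can be evaluated in NC.*

1. *(Matroid intersection.) Distinguish two matroids with a common basis of size $n/2$ from two matroids with no common independent set larger than $n/2-n^{1-\delta}$.*
2. *(Welfare maximization.) For two bidders with matroid rank valuations, distinguish optimal welfare $n$ from optimal welfare at most $n-n^{1-\delta}$.*
3. *(Symmetric cuts.) For a nonnegative symmetric submodular function $g$ with integer values of size $O(n)$ and two elements $u,v$, approximate $\min\{g(S):u\in S,\ v\notin S\}$ within a factor $n^{1/8-\delta}$.*

The last item sharpens the comparison with maximization drawn in [BS20]. Constant factor approximations for maximization take few rounds [BS18, CFK19], whereas for minimization even a polynomial factor is P-hard.

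The reduction is also quantitative: additive error $\epsilon n$ is enough to simulate any circuit of depth $\Theta(1/\epsilon)$ (Theorem 3). This is the right relation up to a polynomial, since matroid intersection can be solved to additive error $\epsilon n$ in $O(1/\epsilon^2)$ rounds of rank queries [BT25].

Along the way, we extend the $\tilde\Omega(n^{1/3})$ bound of [CCK21] from rank queries to minimization and projection queries (Theorem 2). We do not improve the exponent $1/3$.

## 1.3 Organization of the paper

Sections 1.4 to 1.6 contain related work, definitions, and an outline of the proof. Section 2 builds the matroids from arbitrary hidden sets and, as a warm-up, proves the oracle bound by choosing these sets at random. Section 3 derives the hidden sets from a Boolean circuit and proves the main result.

## 1.4 Further related work

On the algorithmic side, $O(n\log n)$ rounds suffice for any submodular function [Jia21], and $\tilde O(n^{1/3}M^{2/3})$ rounds suffice for integer values in $[-M,M]$ [CGJS23]. Matroid intersection can be solved in $O(n^{2/3})$ rounds of rank queries [BT25]. Methods for sums of submodular functions commonly assume projection or minimization queries to the summands [JBS13, EN15]. Theorems 1 and 2 apply to such methods.

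Several of our ingredients are known. Each link of our chain is the hidden-bisection function of Svitkina and Fleischer [SF11]. Distributing the odd and even constraints of a chain between two matroids is an idea of [CCK21]. Similar chains give lower bounds for convex optimization with proximal oracles [WS16]. The use of list decoding to evaluate a submodular function comes from [DV12]. Our code is the concatenation of a Reed–Solomon code with a Hadamard code (see [GS00]), decoded by Sudan's method [Sud97]. We include the decoding argument in order to verify that it runs in NC.

## 1.5 Preliminaries

**Submodularity and matroids.** A function $f$ is submodular if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'\subseteq N$. It is symmetric if $f(S)=f(N\setminus S)$ for all $S$. The minimizers of a submodular function are closed under intersection, so there is a smallest one. Matroid rank functions are submodular. The base polytope of a matroid is the convex hull of the indicator vectors of its bases. A query to a direct sum of matroids splits into one query to each summand.

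For a vector $w$, we write $w(S)=\sum_{e\in S}w_e$, and $\mathrm{clip}(w)$ for the vector with entries $\min(1,\max(0,w_e))$.

**Parallel computation.** A function is in NC if it has logspace-uniform circuits of polynomial size and polylogarithmic depth. RNC is the randomized analogue. Sorting, iterated arithmetic on rationals, and arithmetic on polynomials over $\mathbb{F}_q$ for a polynomially bounded prime $q$ are in NC. So is finding a nonzero solution of a homogeneous linear system over $\mathbb{F}_q$, when one exists [BGH82, Mul87].

**Circuit value.** A *leveled circuit* $C$ has $s$ gates, each with a level in $\{0,\dots,T\}$, where $1\le T\le s$. Gates of level $0$ are constants. Every other gate is the NAND of two gates of smaller level, and one gate is the output. Computing the output is P-complete under logspace reductions [Lad75], since in a topologically ordered circuit the index of each NAND gate can serve as its level.

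## 1.6 Technical overview

The ground set is divided into public blocks $B_0,\dots,B_T$, and each block $B_t$ has a hidden half $R_t$. Consecutive blocks are joined by a matroid that we call a *link*. A common basis $I$ of all the links must contain $R_0$, and link $t$ forces $|I\cap R_t|\ge|I\cap R_{t-1}|-\gamma$ for a small slack $\gamma$. Hence $I$ contains most of $R_T$. The last link permits or forbids this according to a bit $b$, so the optimum determines $b$.

A link answers a query exactly as a uniform matroid would, unless the query is correlated with the hidden half of one of its two blocks. With random hidden halves, an algorithm therefore advances by one block per round.

To obtain P-completeness, we let $b$ be the output of a circuit and let $R_t$ encode the values of all its gates up to level $t$. The difficulty is that the evaluator cannot compute $R_t$, yet it must answer every query exactly. Three facts make this possible.

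1. A query that depends on link $t$ is correlated with $R_{t-1}$ or $R_t$, so list decoding yields a short list containing one of them.
2. Each codeword carries the whole computation up to its level, so the true one can be recognized by checking all gates simultaneously.
3. Each of $R_{t-1}$ and $R_t$ can be computed from the other in NC.

Thus any query whose answer depends on a late stage of the computation already contains enough information to reconstruct that stage.

# 2 Warm-up: Algorithms with Strong Oracles

Section 2.1 defines the matroids and computes the gap between the two values of $b$. Section 2.2 identifies the queries whose answers can depend on the hidden sets. Both are used again in Section 3. Section 2.3 derives the oracle lower bound.

## 2.1 The construction

Fix positive integers $T,m,\gamma$ such that $4$ divides $m$ and
$$8(T+1)\gamma\le m. \tag{1}$$
The ground set $N$ is the disjoint union of blocks $B_0,\dots,B_T$ of size $m$, so $n=(T+1)m$. An instance is specified by a bit $b$ and by sets $R_t\subseteq B_t$ of size $m/2$. We put $R=\bigcup_t R_t$ and $B_{T+1}=R_{T+1}=\emptyset$.

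**Definition of the links.** For $1\le t\le T+1$, let
$$E_t=B_{t-1}\cup B_t,\qquad H_t=R_{t-1}\cup(B_t\setminus R_t),\qquad c_t=\frac{|E_t|}{4}+\gamma,$$
with one exception: if $b=1$, then $c_{T+1}=m/2$. In all cases $|H_t|=|E_t|/2$ and $c_t\ge |E_t|/4+\gamma$. The link $L_t$ is the matroid on $E_t$ in which $I$ is independent if
$$|I|\le |E_t|/2,\qquad |I\cap H_t|\le c_t,\qquad |I\setminus H_t|\le c_t .$$
It is a truncated partition matroid. Since $2c_t\ge|E_t|/2$, its rank function on sets $S\subseteq E_t$ is
$$\rho_t(S)=\min\big\{|S|,\ |E_t|/2,\ c_t+|S\setminus H_t|,\ c_t+|S\cap H_t|\big\}. \tag{2}$$
The link $L_0$ is the matroid on $E_0=B_0$ whose only basis is $R_0$, so $\rho_0(S)=|S\cap R_0|$. We set $H_0=B_0\setminus R_0$ and $c_0=0$.

**Definition of the function $f$.** Block $B_t$ lies in $E_t$ and $E_{t+1}$. The sets $E_t$ with $t$ even therefore partition $N$, and so do those with $t$ odd. Let $M_{\rm even}$ and $M_{\rm odd}$ be the direct sums of the even and the odd links, and let
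$$f(S)=r_{\rm even}(S)+r_{\rm odd}(S)-|S|=\sum_{t=0}^{T+1}\rho_t(S\cap E_t)-|S|.$$
This function is submodular, and its marginal contributions lie in $\{-1,0,1\}$.

**Lemma 1.** *If $b=1$, then $R\cap E_t$ and $E_t\setminus R$ are bases of $L_t$ for every $t\ge1$, and $\min f=0$. If $b=0$, then $\sum_t c_t\le n/2-m/8$, and the set $A=\bigcup_{t\text{ even}}H_t$ satisfies $f(A)\le -m/8$.*

*Proof.* Let $b=1$. Then $c_t\ge m/2$ for all $t\ge1$. Each of $R\cap E_t$ and $E_t\setminus R$ has size $|E_t|/2$, with at most $m/2$ elements inside $H_t$ and at most $m/2$ outside. Both are therefore bases of $L_t$. It follows that $R$ is a basis of $M_{\rm even}$ and $N\setminus R$ is a basis of $M_{\rm odd}$. So $f(S)\ge|S\cap R|+|S\setminus R|-|S|=0$, with equality at $S=\emptyset$.

Let $b=0$. By (1),
$$\sum_{t=0}^{T+1}c_t=\frac{Tm}{2}+\frac m4+(T+1)\gamma\le\frac n2-\frac m8 .$$
The set $A\cap E_t$ equals $H_t$ for even $t$ and $E_t\setminus H_t$ for odd $t$. In both cases $\rho_t(A\cap E_t)\le c_t$. Since $|A|=n/2$, we get $f(A)\le-m/8$. □

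## 2.2 Probes and exposing a block

Let $U_t$ be the uniform matroid of rank $|E_t|/2$ on $E_t$. We attach to every query a vector that does not depend on the hidden sets.

**Definition 1.** *For $t\ge1$, the* probe *of a query to $L_t$ is the following vector $y\in[0,1]^{E_t}$. For a rank query $S$, it is the indicator vector of $S$. For a minimization query $w$, it is $\mathrm{clip}(w)$. For a projection query $w$, it is the projection of $w$ onto the base polytope of $U_t$.*

**Definition 2.** *The* bias *of a vector $y$ on block $j$ is $d_j(y)=y(R_j)-y(B_j\setminus R_j)$. The vector* exposes *block $j$ if $|d_j(y)|\ge\gamma$.*

The empty block $T+1$ has bias zero and is never exposed.

**Lemma 2.** *Consider a query to $L_t$, where $1\le t\le T+1$.*

1. *If its probe exposes neither block $t-1$ nor block $t$, then $L_t$ and $U_t$ give the same answer.*
2. *The probe and the answer of $U_t$ can be computed in NC from the query. Given also $H_t$ and $c_t$, so can the answer of $L_t$.*

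*Proof.* We drop the index $t$ from $E,H,c,\rho$. The probe satisfies $y(H)-y(E\setminus H)=d_{t-1}(y)-d_t(y)$. If neither block is exposed, it follows that
$$y(X)<y(E)/2+\gamma\qquad\text{for }X\in\{H,E\setminus H\}. \tag{3}$$

*Rank queries.* Set $\kappa(\emptyset)=0$, $\kappa(E)=|E|/2$, and $\kappa(H)=\kappa(E\setminus H)=c$. Let $X$ range over these four sets. Equation (2) reads
$$\rho(S)=\min_X\big(\kappa(X)+|S\setminus X|\big)=|S|+\min_X\big(\kappa(X)-y(X)\big).$$
Under (3), the terms for $X=H$ and $X=E\setminus H$ in the last minimum exceed $|E|/4-y(E)/2$. This number is the average of the terms for $\emptyset$ and $E$. So only $\emptyset$ and $E$ can attain the minimum, and these two terms define the rank function of $U_t$.

*Minimization queries.* For a fixed $X$, the function $\kappa(X)+|S\setminus X|-w(S)$ is modular in $S$. With $y=\mathrm{clip}(w)$, its minimum is
$$\kappa(X)-y(X)-\sum_{e\in E}\max(0,w_e-1),$$
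and its smallest minimizer is $S_X=\{e\in X:w_e>0\}\cup\{e\notin X:w_e>1\}$. The answer to the query is the least of these four values, together with the smallest $S_X$ among the sets $X$ that attain it. Under (3), again only $\emptyset$ and $E$ can attain it. These formulas, and those for rank queries, can be evaluated in NC.

*Projection queries.* The constraints defining $L_t$ form a laminar family, so its base polytope is
$$\{x\in[0,1]^E:\ x(E)=|E|/2,\ x(H)\le c,\ x(E\setminus H)\le c\}.$$
This is a subset of the base polytope of $U_t$. If the probe $y$ lies in it, then $y$ is the answer for both matroids. This happens under (3), because $y(E)=|E|/2$.

Otherwise, by symmetry, assume $y(H)>c$. The projection $x$ then satisfies $x(H)=c$. If it did not, a short step from $x$ toward $y$ would remain feasible and decrease the distance to $w$. So $x$ is obtained by projecting separately on $H$ and on $E\setminus H$, with coordinate sums $c$ and $|E|/2-c$.

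It remains to project in NC onto a unit cube with a prescribed coordinate sum. This projection has the form $\mathrm{clip}(w-\theta\mathbf 1)$. Its coordinate sum is monotone and piecewise linear in $\theta$, with breakpoints at the numbers $w_e$ and $w_e-1$. We evaluate it at all breakpoints in parallel and interpolate. □

## 2.3 The analysis of the construction

**Theorem 2.** *Let $n$ be a multiple of $8(T+1)^2$. Consider a randomized algorithm that makes at most $Q$ rank, minimization, and projection queries to $M_{\rm even}$ and $M_{\rm odd}$, in $T$ rounds. On some instance, it distinguishes $\min f=0$ from $\min f\le-\frac{n}{8(T+1)}$ with probability at most*
$$\frac12+2Qn\exp\Big(-\frac{n}{64(T+1)^3}\Big).$$
*In particular, an algorithm with $\mathrm{poly}(n)$ queries needs $\Omega((n/\log n)^{1/3})$ rounds.*

*Proof.* Take $m=n/(T+1)$ and $\gamma=m/(8(T+1))$. Fix $R_0$, and choose $R_1,\dots,R_T$ and $b$ independently and uniformly. By Lemma 1, the algorithm must determine $b$.

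Consider a simulated execution in which round $i$ is answered with the true links $L_0,\dots,L_i$ and with $U_t$ in place of $L_t$ for $t>i$. The link $L_{T+1}$ is never used. The simulated output is therefore independent of $b$ and is correct with probability $1/2$.

The simulated queries of round $i$ depend only on $R_1,\dots,R_{i-1}$ and on the coins of the algorithm. The links with $t>i$ involve only blocks $j\ge i$, so their probes are independent of the hidden halves of these blocks. For a fixed $y\in[0,1]^{B_j}$, Hoeffding's inequality for sampling without replacement [Hoe63] gives
$$\Pr\big[|d_j(y)|\ge\gamma\big]=\Pr\big[|y(R_j)-y(B_j)/2|\ge\gamma/2\big]\le2e^{-\gamma^2/m}.$$

Each query involves at most $n$ blocks. Except with probability $2Qne^{-\gamma^2/m}$, no probe to a replaced link exposes a block. In that case Lemma 2 and induction on the rounds show that the simulated and true executions coincide. Finally, $\gamma^2/m=n/(64(T+1)^3)$.

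For other values of $n$, add elements that are coloops in $M_{\rm even}$ and loops in $M_{\rm odd}$. They do not affect $f$. □

# 3 Main Result

We now replace the random sets by sets that are determined by a circuit. They are defined in Section 3.1. Section 3.2 shows that an exposed block can be decoded in NC, and Section 3.3 uses this to answer all queries. Sections 3.4 and 3.5 prove Theorem 1 and Corollary 1.

## 3.1 The construction

An instance is a string $z=(C,1^k)$. Here $C$ is a leveled circuit with $s$ gates and levels $0,\dots,T$, and $k\ge8(T+1)$ is a power of two.

**Definition of the transcripts.** For $0\le t\le T$, the *transcript* $h_t\in\{0,1\}^s$ lists the values of all gates of level at most $t$, and has zeros in the other positions. Let $p_t(X)$ be the polynomial of degree less than $s$ whose coefficient vector is $h_t$.

**Definition of the hidden sets.** Let $q$ be the least prime above $16s^2k^4$, and let $\ell=2^\nu$ be the least power of two above $q$. Each block is a copy of $\mathbb{F}_q\times\mathbb{F}_2^\nu$. We set
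$$m=q\ell,\qquad \gamma=m/k.$$
Then $\gamma$ is an integer, $4$ divides $m$, and (1) holds. By Bertrand's postulate $q\le32s^2k^4$, so
$$k\le n\le 2^{12}s^5k^8. \tag{4}$$

For $a\in\mathbb{F}_q=\{0,\dots,q-1\}$, let $\bar a\in\mathbb{F}_2^\nu$ be the binary expansion of the integer $a+1$, and let $\chi_a(\omega)=(-1)^{\langle\bar a,\omega\rangle}$. These are distinct nontrivial characters of $\mathbb{F}_2^\nu$. Viewing $p_t$ over $\mathbb{F}_q$, we define
$$R_t=\{(x,\omega)\in B_t:\ \chi_{p_t(x)}(\omega)=1\},$$
which has size $m/2$. The bit $b$ is the output of $C$. The matroids and the function $f$ are those of Section 2.1.

**Explanation for the transcripts.** Computing $h_t$ from $C$ appears to require about $t$ sequential steps. Recognizing it and moving it by one level are both easy.

**Lemma 3.** *Given $z$, $t$, and a vector $h$, one can test in NC whether $h=h_t$. Given $h_t$, one can compute $(H_t,c_t)$ and $(H_{t+1},c_{t+1})$ in NC.*

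*Proof.* Check that $h$ is a $0/1$ vector, that it vanishes on gates of level above $t$, that it is correct on the constants, and that it satisfies every NAND gate of level at most $t$. By induction on the levels, only $h_t$ passes these checks.

From $h_t$ we obtain $h_{t-1}$ by erasing level $t$, if $t>0$. We obtain $h_{t+1}$ by evaluating all gates of level $t+1$ in parallel, if $t<T$. Encoding these vectors gives $R_{t-1},R_t,R_{t+1}$, and hence $H_t$ and $H_{t+1}$. The only capacity that depends on the computation is $c_{T+1}$. It is needed only when $t=T$, and $h_T$ contains $b$. □

## 3.2 Decoding an exposed block

**Lemma 4.** *There is an NC algorithm that receives $z$, an index $0\le t\le T$, and a rational vector $y\in[0,1]^{B_t}$, and outputs either $h_t$ or "fail". If $y$ exposes block $t$, it outputs $h_t$.*

The proof has two steps. Lemma 5 finds a bivariate polynomial that has $p_t$ as a root, and Lemma 6 lists all such roots. Let $D=\lfloor2k\sqrt q\rfloor$. The choice of $q$ ensures that
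$$Ds\le 2ks\sqrt q<\frac{q}{2k}. \tag{5}$$

**Lemma 5.** *From $y\in[0,1]^{B_t}$ one can compute in NC a nonzero $F\in\mathbb{F}_q[X,Y]$ of degree at most $D$ in each variable, such that $F(X,p_t(X))=0$ whenever $y$ exposes block $t$.*

*Proof.* For $x,a\in\mathbb{F}_q$, compute $\hat y_x(a)=\frac1\ell\sum_\omega y(x,\omega)\chi_a(\omega)$, and let
$$W=\{(x,a):\ |\hat y_x(a)|\ge1/(2k)\}.$$
The characters are orthonormal, so $\sum_a\hat y_x(a)^2\le1$ for every $x$. Hence $|W|\le4k^2q<(D+1)^2$. Requiring $F$ to vanish on $W$ gives a homogeneous linear system with more unknowns than equations. We find a nonzero solution in NC.

Suppose that $y$ exposes block $t$. Since $d_t(y)=\ell\sum_x\hat y_x(p_t(x))$ and $\gamma=q\ell/k$, we have
$$\sum_x|\hat y_x(p_t(x))|\ge q/k.$$
The points $x$ with $(x,p_t(x))\notin W$ contribute at most $q/(2k)$ in total, and every other point contributes at most $1$. So $(x,p_t(x))\in W$ for at least $q/(2k)$ values of $x$. Each of them is a root of $F(X,p_t(X))$, which has degree at most $Ds$. By (5), this polynomial is zero. □

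**Lemma 6.** *Given a nonzero $F\in\mathbb{F}_q[X,Y]$ of degree at most $D$ in each variable, one can compute in NC a list of at most $Dq^2$ polynomials that contains every $p$ of degree less than $s$ with $F(X,p(X))=0$.*

*Proof.* We run one branch for every triple $(e,x_0,a_0)\in\{1,\dots,D\}\times\mathbb{F}_q\times\mathbb{F}_q$. Let $G=\partial_Y^{e-1}F$ and $G'=\partial_Y^eF$. The branch performs Newton iteration in the ring $\mathbb{F}_q[X]/(X-x_0)^s$:
$$\pi_0=a_0,\qquad \pi_{i+1}=\pi_i-\frac{G(X,\pi_i)}{G'(X,\pi_i)}.$$
It is discarded if a denominator is not a unit. Otherwise, after $\lceil\log_2s\rceil$ steps, it outputs the representative of degree less than $s$.

Each step is in NC. Powers are computed by repeated squaring. A unit can be written as $\alpha(1-\xi)$ with $\alpha\in\mathbb{F}_q^*$ and $\xi^s=0$, and its inverse is $\alpha^{-1}\sum_{j<s}\xi^j$. Since there are logarithmically many steps, the whole branch is in NC.

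Now let $p$ be a root of degree less than $s$. Write $F=(Y-p)^eK$ with $K(X,p)\ne0$, so that $1\le e\le D<q$. For this $e$, we have $G(X,p)=0$ and $G'(X,p)=e!\,K(X,p)$. The latter is a nonzero polynomial of degree at most $Ds<q$, so it is nonzero at some $x_0\in\mathbb{F}_q$. Consider the branch $(e,x_0,p(x_0))$.

We claim that $\Delta_i=\pi_i-p$ is a multiple of $(X-x_0)^{2^i}$ in the ring. This holds for $i=0$. If it holds for $i$, then $G'(X,\pi_i)$ agrees with $G'(X,p)$ at $x_0$, so it is a unit. Expanding $G$ around $\pi_i$ gives
$$0=G(X,p)\equiv G(X,\pi_i)-\Delta_i\,G'(X,\pi_i)\pmod{\Delta_i^2}.$$
Thus $\Delta_{i+1}$ is a multiple of $\Delta_i^2$, which proves the claim. The branch outputs $p$. □

*Proof of Lemma 4.* Apply Lemma 5 and then Lemma 6. Test the coefficient vectors of all listed polynomials in parallel, using Lemma 3. Output one that passes, or "fail" if none does. Only $h_t$ can pass, and $p_t$ is on the list if $y$ exposes block $t$. □

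## 3.3 Decoding implies parallel evaluation

**Lemma 7.** *Given $z$, every rank, minimization, or projection query to $M_{\rm even}$ or $M_{\rm odd}$ can be answered exactly in NC.*

*Proof.* The parameters $q,\ell,m,\gamma$ are polynomially bounded in $|z|$ and can be computed in NC. We split the query among the links and treat all links in parallel. The link $L_0$ is explicit, because $h_0$ consists of the constants of $C$.

For a link $L_t$ with $t\ge1$, compute the probe $y$. Run the algorithm of Lemma 4 on its restriction to block $t-1$ and, if $t\le T$, on its restriction to block $t$. There are two cases.

If one of the runs succeeds, we have $h_{t-1}$ or $h_t$. Lemma 3 gives $H_t$ and $c_t$, and the second part of Lemma 2 gives the answer of $L_t$.

If no run succeeds, then by Lemma 4 the probe exposes neither block. We return the answer of $U_t$, which is correct by the first part of Lemma 2. □

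## 3.4 Proof of the main result

Lemmas 1 and 7 together give the reduction in its quantitative form.

**Theorem 3.** *Let $C$ be a leveled circuit with $s$ gates and levels $0,\dots,T$, and let $k\ge8(T+1)$ be a power of two. The string $z=(C,1^k)$ defines two matroids on $n=\mathrm{poly}(s,k)$ elements whose queries can be answered in NC. If $C$ outputs $1$, then $\min f=0$. If $C$ outputs $0$, then $\min f\le-\frac{n}{8(T+1)}$.*

*Proof of Theorem 1.* The family consists of the strings $z=(C,1^k)$ in which $k$ is the least power of two with
$$k\ge(16s)^{\lceil1/\delta\rceil}. \tag{6}$$
The map from $C$ to $z$ can be computed in logarithmic space. The first property is Lemma 7.

By (4) and (6), we have $n^\delta\ge k^\delta\ge16s\ge8(T+1)$. Theorem 3 then gives $\min f=0$ when $C$ outputs $1$, and $\min f\le-n^{1-\delta}$ when $C$ outputs $0$. Deciding between the two is therefore equivalent to the circuit value problem, which is P-complete. □

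The algorithm of Lemma 7 is logspace-uniform. The reduction can therefore also output a circuit of size $\mathrm{poly}(n)$ and depth $\mathrm{polylog}(n)$ for $f$, by hardwiring $z$.

## 3.5 Matroid intersection, welfare, and symmetric cuts

*Proof of Corollary 1.* We use the instances of Theorem 1, for which $m/8\ge n^{1-\delta}$, and the set $A$ of Lemma 1.

**Matroid intersection.** If $b=1$, then $R$ is a common basis of size $n/2$. If $b=0$, note that $H_0,\dots,H_{T+1}$ partition $N$ and that a common independent set has at most $c_t$ elements in $H_t$. By Lemma 1, its size is at most $n/2-m/8$.

**Welfare maximization.** The bidders have valuations $r_{\rm even}$ and $r_{\rm odd}$, so the welfare is at most $n$. If $b=1$, the allocation $(R,N\setminus R)$ attains $n$. Suppose that $b=0$. Every rank function satisfies $r(S)\le r(A)+|S\setminus A|$. Hence, for every $S$,
$$r_{\rm even}(S)+r_{\rm odd}(N\setminus S)\le r_{\rm even}(A)+r_{\rm odd}(A)+|N\setminus A|=n+f(A)\le n-m/8 .$$

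**Symmetric cuts.** For $t\ge1$ and $S\subseteq E_t$, let $\lambda_t(S)=2\rho_t(S)-|S|$. By (2),
$$\lambda_t(S)=\min\Big\{|S|,\ |E_t\setminus S|,\ 2c_t-\big||S\cap H_t|-|S\setminus H_t|\big|\Big\}.$$
So $\lambda_t$ is nonnegative, symmetric, and submodular. The same holds for
$$g(S)=\sum_{t=1}^{T+1}\lambda_t(S\cap E_t),$$
which has integer values at most $n$ and can be evaluated in NC. Merge $R_0$ into a single element $u$ and $B_0\setminus R_0$ into a single element $v$. This preserves all these properties and leaves between $n/2$ and $n$ elements.

If $b=0$, the set $N\setminus A$ contains $u$ and not $v$. It meets each $E_t$ in $H_t$ or $E_t\setminus H_t$, so $g(N\setminus A)\le2\gamma(T+1)$.

If $b=1$, let $S$ contain $u$ and not $v$, and let $d_t$ be the bias of its indicator vector on block $t$. Then $d_0=m/2$ and $d_{T+1}=0$. Every basis $I$ of $L_t$ gives $\lambda_t(S\cap E_t)\ge2|S\cap I|-|S\cap E_t|$. The two bases in Lemma 1 therefore give $\lambda_t(S\cap E_t)\ge|d_{t-1}+d_t|$. Summing over $t$,
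$$g(S)\ge\sum_{t=1}^{T+1}\big(|d_{t-1}|-|d_t|\big)=m/2 .$$

The ratio between the two bounds is $k/(4(T+1))\ge k/(8s)$. By (4), we have $n^{1/8-\delta}\le3s\,k^{1-8\delta}$. By (6), we have $k^{8\delta}>24s^2$. The ratio therefore exceeds $n^{1/8-\delta}$, and an approximation within this factor determines $b$. □
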